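# A Sharp Lower Bound for Two-Direction Derivative Gaussian Processes under Sequential Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

LITE (Seung and Katzfuss, 2026b) makes derivative Gaussian processes (GPs) cheap by keeping two directional derivatives of each observed gradient. Its error theory treats the inputs as fixed, whereas an optimizer chooses them from the gradients it has seen. We determine how far that theory extends to such sequential designs. We assume a correctly specified GP with known parameters, whose kernel is a scale mixture of squared exponentials. Predictions condition on all $m$ earlier observations, and the inputs are affinely independent in $d\ge2m$ dimensions.

For given pairwise distances, we find the worst-case expected KL divergence from the full-gradient posterior to leading order in $d$. It is at most $m(d+1)$ times the fixed-input value. As $m$ and $d/m$ grow, a factor of at least $(1/2-o(1))md$ occurs arbitrarily close to the compound-symmetric geometries where LITE is exact. With exact gradients and a squared exponential or Matérn-5/2 kernel, the worst-case factor is $(1+o(1))md$. For Matérn kernels, fixed $m\ge3$, and almost every $\lambda>0$, gradient descent with step size $\lambda/\sqrt d$ already drives LITE's coverage to zero as $d\to\infty$. A closed-form correction with LITE's order of cost has an error bound free of $d$, and it is exactly calibrated whenever the pairwise distances are nonrandom.

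## 1 Introduction

A gradient supplies $d$ numbers per evaluation, which makes derivative GPs attractive for high-dimensional optimization and expensive to use. TERA (Seung and Katzfuss, 2026a) reduces $m$ gradients to $m^2$ directional derivatives without changing the prediction, at cost $\mathcal O(dm^2+m^6)$ per target. LITE (Seung and Katzfuss, 2026b) keeps $2m$ of them and costs $\mathcal O(dm^2+m^3)$. Its authors prove that LITE is exact when the inputs are compound-symmetric. In general, they express its expected KL divergence from the full-gradient posterior by a formula that depends on the inputs only through their pairwise distances.

That formula assumes fixed inputs, but a main application of LITE is Bayesian optimization (BO), where inputs depend on earlier observations. The full posterior is unaffected by this dependence. A reduced posterior can be affected, because the choice of inputs can make the discarded derivatives atypically large. In a fixed direction, a gradient component has size of order one. In a direction chosen after seeing the gradient, it can have size of order $\sqrt d$.

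We measure this effect by comparing fixed and sequential designs that have *the same pairwise distances*. LITE uses the same weights, reports the same variance, and has the same fixed-input error in both cases. Under the model of Section 3, we prove the following.

- **The worst case for each geometry.** The largest expected KL divergence is $d$ times an explicit constant, up to $\mathcal O(\sqrt d)$ (Theorem 1). For LITE with $m\ge4$, this constant is positive for almost every geometry (Theorem 2).
- **A sharp amplification factor.** Sequential designs multiply the fixed-input error by at most $m(d+1)$. For exact gradients and kernels with $\kappa''(0)<\infty$, this bound is asymptotically attained, including its constant, as $m,d/m\to\infty$. For the other kernels and noise levels, it is asymptotically sharp within a factor of two (Corollary 1).
- **Failure under ordinary searches.** For Matérn kernels and $m\ge3$, the KL divergence has order $d$ under gradient descent with almost every scaled step size. The same holds, for almost every geometry, when the target optimizes LITE's acquisition function at prescribed distances from fixed inputs (Theorem 3).
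- **A correction.** The part of the error that can grow with $d$ is computable exactly in $\mathcal O(dm^2+m^3)$ time, and so it can be removed (Proposition 2).

## 2 Related Work

The exact methods of de Roos et al. (2021) and Seung and Katzfuss (2026a) use the simple covariance of gradient components orthogonal to the input differences. Benning and Döring (2026) use this structure sequentially, in coordinates adapted to the search, to show that gradient span algorithms on isotropic GPs have deterministic limits as $d\to\infty$. The coordinates in Proposition 1 and the limiting path in the proof of Theorem 3 follow their technique. We apply it to the error of an approximate posterior, and we optimize over all sequential designs with given distances.

LITE conditions on linear projections of the data, as do computation-aware GPs (Wenger et al., 2022). Hegde et al. (2025) prove calibration of such posteriors for fixed inputs and data-independent projections. They also discuss why data-dependent conjugate gradient directions give conservative uncertainty. In our setting the directions depend only on the inputs, and the failure is overconfidence.

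It is classical that a design is ignorable when the data that drove it are conditioned on, and can cause bias otherwise (Rubin, 1976; Diggle et al., 2010). In frequentist regression, Lattimore (2023) proves a lower bound on the price of sequential design. Deshpande et al. (2018) correct least squares so that its leading error is a martingale, and our correction has a similar aim. We are not aware of an earlier bound, upper or lower, on the KL error of gradient reduction under sequential designs.

## 3 Preliminaries

### 3.1 Derivative Gaussian Processes

All parameters are known, and we work in coordinates scaled by the lengthscales. Let $f$ be a centered GP on $\mathbb R^d$ with covariance $\kappa(\|x-x'\|^2)$, where

$$
\kappa(r)=\int_{(0,\infty)}e^{-tr/2}\,\pi(dt),\qquad 0<\int(1+t)\,\pi(dt)<\infty \tag{1}
$$

for a positive measure $\pi$. This covers the squared exponential (SE) kernel and Matérn kernels with smoothness $\nu>1$. The functions $\kappa$, $\eta=-2\kappa'$, $\varphi=4\kappa''$ and $\psi=-8\kappa'''$ are positive and analytic on $(0,\infty)$.

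At $x_j$ we observe a value $y_j$ and a gradient $g_j$, with independent Gaussian noise of variances $\sigma_y^2$ and $\sigma_g^2I_d$. Either noise level may be zero. Write $\tau_y=\kappa(0)+\sigma_y^2$, $\tau=\eta(0)+\sigma_g^2$, $\delta_{lj}=x_l-x_j$, and $\eta_{jl}=\eta(\|\delta_{lj}\|^2)$, and likewise for $\kappa$ and $\varphi$. Then $\operatorname{Var}(g_j)=\tau I_d$ and

$$
\operatorname{Cov}(g_j,y_l)=\eta_{jl}\delta_{lj},\qquad
\operatorname{Cov}(g_j,g_l)=\eta_{jl}I_d-\varphi_{jl}\delta_{lj}\delta_{lj}^\top\quad(j\ne l). \tag{2}
$$

The spectral density is positive everywhere, so values and gradients at distinct inputs have a positive definite joint covariance.

### 3.2 Sequential Designs

A *sequential design* starts at a fixed $x_1$ and chooses $x_{j+1}$ as a measurable, possibly randomized, function of the first $j$ observations. The target is $x_\star=x_{m+1}$, and we assume that $x_1,\dots,x_{m+1}$ are affinely independent. As usual in BO, the law of each observation given the past is the Gaussian conditional law computed as if the inputs were fixed. In particular, the full-gradient posterior $p^F=\mathcal N(\mu^F,V^F)$ is the true conditional law of $y_\star$.

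Gram–Schmidt orthogonalization gives

$$
[x_2-x_1,\dots,x_{m+1}-x_1]=QX,
$$

where $Q=[q_1,\dots,q_m]$ has orthonormal columns and $X$ is upper triangular with positive diagonal. We call $X$ the *geometry*. It carries the same information as the pairwise distances. The vector $q_j$ is chosen after observation $j$ and before observation $j+1$.

### 3.3 Gradient Reduction

A *geometric rule* selects subspaces $S_j\subset\operatorname{col}(Q)$ such that $Q^\top S_j$ depends only on $X$. It conditions on $y=(y_1,\dots,y_m)^\top$ and on the projection of each $g_j$ onto $S_j$, using the fixed-input formulas. The result is $p^R=\mathcal N(\mu^R,V^R)$, with

$$
\mu^R=\sum_{j=1}^m(\omega_jy_j+h_j^\top g_j),\qquad h_j\in S_j .
$$

LITE is the rule $S_j=\operatorname{span}\{u_j,v_j\}$, where

$$
u_j=\eta_{j\star}(x_\star-x_j),\qquad
v_j=\sum_{l=1}^m w_l\eta_{jl}\delta_{lj},\qquad
w=\operatorname{Var}(y)^{-1}\operatorname{Cov}(y,y_\star).
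$$

For fixed inputs, the expected value of $D_{\rm KL}(p^F\|p^R)$ is (Seung and Katzfuss, 2026b)

$$
\mathrm{KL}_{\rm fix}(X)=\tfrac12\log(V^R/V^F).
$$

Let $\mathrm{KL}_{\rm seq}(X,d)$ be the supremum of $\mathbb E\,D_{\rm KL}(p^F\|p^R)$ over sequential designs in $\mathbb R^d$ whose geometry equals $X$ almost surely.

## 4 Methods

### 4.1 Splitting the Error

A design can align $q_i$ with $g_j$ only when $i\ge j$. The derivatives exposed to such alignment therefore form a triangle, which we now whiten.

Let $C$ be the lower Cholesky factor of $M=[\eta_{jl}]_{j,l\le m}+\sigma_g^2I_m$, and let $G=[g_1,\dots,g_m]$. By (2), the fixed-input covariance $\rho_j=\operatorname{Cov}(g_j,y_\star-\mu^R)$ is

$$
\rho_j=u_j-\tau h_j-\sum_{l\ne j}f_{jl},\qquad
f_{jl}=\eta_{jl}(\omega_l\delta_{lj}+h_l)-\varphi_{jl}\delta_{lj}\delta_{lj}^\top h_l. \tag{3}
$$

Let $\operatorname{tril}$ keep the lower triangle of a matrix, including the diagonal, and define

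$$
W=\operatorname{tril}(Q^\top GC^{-\top}),\qquad
A=\operatorname{tril}(Q^\top[\rho_1,\dots,\rho_m]C^{-\top}). \tag{4}
$$

The matrix $A$ depends only on $X$. We write $\langle A,W\rangle=\operatorname{tr}(A^\top W)$.

**Proposition 1 (Error decomposition).** *For every geometric rule there is a vector $c=c(X)\in\mathbb R^{m(m+1)/2}$ with $\|A\|_F^2+\|c\|^2=V^R-V^F$ such that, under every sequential design,*

$$
\Delta:=\mu^F-\mu^R=\langle A,W\rangle+c^\top z,\qquad y_\star=\mu^F+\sqrt{V^F}\,\zeta_\star, \tag{5}
$$

*where $(z,\zeta_\star)$ is a standard normal vector.*

At a given geometry, then, a design can change the law of $\langle A,W\rangle$ but not that of $c^\top z$. All proofs are in Appendix A.

### 4.2 Worst-Case Approximation Error

**The worst case for each geometry.** Define

$$
\|A\|_\triangle=\max\{\langle A,T\rangle:\ T\text{ lower triangular},\ \|T\|_{\rm op}\le1\}.
$$

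The triangular constraint reflects the order of the observations, and the norm constraint reflects the orthonormality of $Q$.

**Theorem 1 (Worst-case error).** *Fix a geometric rule and a geometry $X$. For $d\ge2m$, let $\theta_d=\|A\|_\triangle\sqrt{(d-2m)/V^R}$. Then*

$$
\tfrac12\theta_d^2\le\mathrm{KL}_{\rm seq}(X,d)\le m(d+1)\,\mathrm{KL}_{\rm fix}(X), \tag{6}
$$

*and, as $d\to\infty$,*

$$
\mathrm{KL}_{\rm seq}(X,d)=\frac{\|A\|_\triangle^2}{2V^R}\,d+\mathcal O(\sqrt d). \tag{7}
$$

*Some sequential design with geometry $X$ satisfies*

$$
\mathbb P\bigl(|y_\star-\mu^R|\le t\sqrt{V^R}\bigr)\le e^{-(\theta_d-t)^2/4},\qquad0\le t\le\theta_d. \tag{8}
$$

*If $A=0$, every design with geometry $X$ has $y_\star-\mu^R\sim\mathcal N(0,V^R)$ and expected KL divergence $\mathrm{KL}_{\rm fix}(X)$.*

At each geometry, a rule is thus either exactly calibrated under all designs or has worst-case coverage that decays exponentially in $d$.

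**Sharpness near compound symmetry.** Let $D=[x_1-x_\star,\dots,x_m-x_\star]$. Compound symmetry means $D^\top D=aI_m+b\mathbf 1\mathbf 1^\top$, where $a>0$ and $a+mb>0$. Put

$$
r_m=\max\{(k-1)(n-1):k,n\in\{1,2,\dots\},\ kn\le m\}.
$$

Since $(\lfloor\sqrt m\rfloor-1)^2\le r_m\le m$, we have $r_m/m\to1$.

**Theorem 2 (Lower bound for LITE).** *Let $m\ge4$. There is a symmetric matrix $E$ with the following property. Take any kernel satisfying (1) and any noise levels. For almost every $(a,b)$ with $a>0$ and $a+mb>0$, the geometry $X_\epsilon$ with $D^\top D=aI_m+b\mathbf 1\mathbf 1^\top+\epsilon E$ satisfies*

$$
\mathrm{KL}_{\rm fix}(X_\epsilon)=c_0\epsilon^2+\mathcal O(\epsilon^3)
$$

*for some $c_0>0$, and*

$$
\liminf_{\epsilon\downarrow0}\ \inf_{d>2m}\
\frac{\mathrm{KL}_{\rm seq}(X_\epsilon,d)}{(d-2m)\,\mathrm{KL}_{\rm fix}(X_\epsilon)}
\ \ge\ \frac{r_m}2\left(1+\frac{a\,\varphi(2a)}{\tau-\eta(2a)}\right). \tag{9}
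$$

*Moreover, LITE has $A\ne0$ for almost every geometry.*

**Corollary 1 (Two-sided bound).** *For LITE with $m\ge4$ and $d\ge2m$,*

$$
\tfrac12r_m(d-2m)\ \le\ \sup_{X:\,\mathrm{KL}_{\rm fix}(X)>0}\frac{\mathrm{KL}_{\rm seq}(X,d)}{\mathrm{KL}_{\rm fix}(X)}\ \le\ m(d+1).
$$

*If $\sigma_g=0$ and $\kappa''(0)<\infty$, the factor $\frac12$ can be removed. The supremum is then $(1+o(1))md$ as $m\to\infty$ and $d/m\to\infty$.*

The condition $\kappa''(0)<\infty$ holds for the SE kernel and for Matérn kernels with $\nu>2$. For $m=30$ and $d=500$, sizes used in LITE's BO experiments, the supremum lies between $4{,}400$ and $15{,}030$.

Theorem 2 also limits what approximate compound symmetry can guarantee. With $\epsilon=d^{-1/4}$, the fixed-input error tends to zero while the sequential error tends to infinity. With $\epsilon=d^{-1/2}$, the usual scale of distance concentration, the sequential error stays bounded away from zero.

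### 4.3 Gradient Descent and Acquisition Steps

The designs behind Theorem 1 are built to be unfavorable. An error of order $d$ also arises in two ordinary searches.

**Theorem 3 (Failure under ordinary searches).** *Fix a Matérn kernel with $\nu>1$, any noise levels, and $m\ge3$. Consider either of the following designs.*

*(a) Gradient descent, $x_{j+1}=x_j-\lambda g_j/\sqrt d$, with $\lambda$ outside a certain discrete subset of $(0,\infty)$.*

*(b) The inputs $x_1,\dots,x_m$ are nonrandom, and $x_\star$ minimizes LITE's mean among all targets that give a prescribed geometry $X$, with $X$ outside a certain null set.*

*As $d\to\infty$, LITE's $\mathrm{KL}_{\rm fix}$ has a finite limit and $D_{\rm KL}(p^F\|p^R)/d$ has a positive limit, both in probability. For every fixed $t$, the probability that $\mu^R\pm t\sqrt{V^R}$ covers $y_\star$ tends to zero.*

In (b), the admissible targets form a sphere on which $V^R$ is constant. The chosen target therefore also optimizes expected improvement and the lower confidence bound on that sphere.

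### 4.4 Corrected Prediction

Both matrices in (4) are available without the full posterior. We can therefore use $p^C=\mathcal N(\mu^C,V^C)$, where

$$
\boxed{\ \mu^C=\mu^R+\langle A,W\rangle,\qquad V^C=V^R-\|A\|_F^2.\ }
$$

**Proposition 2 (Correction).** *For any geometric rule, $\mathrm{KL}^C_{\rm fix}:=\frac12\log(V^C/V^F)$ lies in $[0,\mathrm{KL}_{\rm fix}]$, and the following hold.*

*(a) Under every sequential design, $D_{\rm KL}(p^F\|p^C)\le\mathrm{KL}^C_{\rm fix}\max\{1,\|z\|^2\}$, where $\|z\|^2\sim\chi^2_{m(m+1)/2}$.*

*(b) If the geometry is nonrandom, then $y_\star-\mu^C\sim\mathcal N(0,V^C)$ and $\mathbb E\,D_{\rm KL}(p^F\|p^C)=\mathrm{KL}^C_{\rm fix}$.*

*(c) For LITE under the design of Theorem 3(a), $(y_\star-\mu^C)/\sqrt{V^C}$ converges in distribution to $\mathcal N(0,1)$.*

**Computational complexity.** The factorization $QX$ and the product $Q^\top G$ cost $\mathcal O(dm^2)$. In the coordinates given by $Q$, each of the fewer than $m^2$ terms $f_{jl}$ costs $\mathcal O(m)$. The Cholesky factorization and triangular solves cost $\mathcal O(m^3)$, and memory is $\mathcal O(dm+m^2)$. Table 1 compares the methods.

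*Table 1: Time per target and worst expected KL divergence over sequential designs with a given geometry.*

| Method | Time | Worst expected KL |
|---|---|---|
| TERA | $\mathcal O(dm^2+m^6)$ | $0$ |
| LITE | $\mathcal O(dm^2+m^3)$ | $d\lVert A\rVert_\triangle^2/(2V^R)+\mathcal O(\sqrt d)$ |
| Corrected LITE | $\mathcal O(dm^2+m^3)$ | $\mathrm{KL}^C_{\rm fix}\le\mathrm{KL}_{\rm fix}$ |

## 5 Conclusions

At given pairwise distances, LITE's fixed-input error formula extends to sequential designs with a loss of a factor $m(d+1)$. When $m$ and $d/m$ are large, the order of this factor cannot be improved, even near the geometries where LITE is exact. The growth with $d$ comes from a triangular set of derivatives whose contribution can be restored at LITE's order of cost.

Our results concern posterior accuracy and give no regret bounds. We report no experiments, and the positive limits in Theorem 3 may be small. The guarantees for the correction require conditioning on the whole history, so they do not cover nearest-neighbor subsets of a longer search. We do not know whether the order $m^2$ in Proposition 2(a) is attained when the distances are also chosen adaptively.

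## References

Arveson, W. (1975). Interpolation problems in nest algebras. *Journal of Functional Analysis*, 20.

Benning, F. and Döring, L. (2026). Gradient span algorithms make predictable progress in high dimension. *JMLR*, 27. arXiv:2410.09973.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

de Roos, F., Gessner, A., and Hennig, P. (2021). High-dimensional Gaussian process inference with derivatives. *ICML*. arXiv:2102.07542.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Diggle, P. J., Menezes, R., and Su, T. (2010). Geostatistical inference under preferential sampling. *Journal of the Royal Statistical Society, Series C*, 59.

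Hegde, D., Adil, M., and Cockayne, J. (2025). Calibrated computation-aware Gaussian processes. *AISTATS*. arXiv:2410.08796.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63.

Seung, H. and Katzfuss, M. (2026a). Scalable derivative Gaussian processes via exact gradient reduction. arXiv:2606.02909.

Seung, H. and Katzfuss, M. (2026b). Derivative Gaussian processes on a two-direction budget. arXiv:2610.10428.

Wenger, J., Pleiss, G., Pförtner, M., Hennig, P., and Cunningham, J. P. (2022). Posterior and computational uncertainty in Gaussian processes. *NeurIPS*. arXiv:2205.15449.

# Appendix

## A Proofs for Section 4

We use two standard Gaussian facts. First, a 1-Lipschitz function $Z$ of a standard normal vector has $\operatorname{Var}Z\le1$ and $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2/2}$ (Boucheron et al., 2013). Second, a standard normal $d\times m$ matrix has expected operator norm at most $\sqrt d+\sqrt m$ (Davidson and Szarek, 2001).

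We also use analyticity. The geometries form a connected open set. Let $\mathcal D(X)$ be the determinant of the covariance of $(y_j,u_j^\top g_j,v_j^\top g_j)_{j\le m}$. It is analytic, and it is nonzero exactly when each pair $u_j,v_j$ is linearly independent. Where $\mathcal D\ne0$, Cramer's rule writes each of LITE's quantities $\omega_j$, $Q^\top h_j$, $Q^\top\rho_j$, $A$, $c$ and $V^R$ as a globally analytic function divided by $\mathcal D$. An analytic function on a connected open set that is not identically zero vanishes only on a null set. In one variable, that set is discrete.

### A.1 Proof of Proposition 1

Let $\Pi_j$ project onto the orthogonal complement of $q_1,\dots,q_{j-1}$. It annihilates all differences among $x_1,\dots,x_j$. For fixed inputs, (2) shows that $\Pi_jg_1,\dots,\Pi_jg_j$ are jointly independent of the variables $y_l$ and $q_i^\top g_l$ with $l\le j$ and $i<j$. It also gives $\operatorname{Cov}(\Pi_jg_l,\Pi_jg_{l'})=M_{ll'}\Pi_j$ for $l,l'\le j$.

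Take the vector $(y_j,q_1^\top g_j,\dots,q_{j-1}^\top g_j)$. Subtract its conditional mean given the first $j-1$ observations, and multiply by the inverse Cholesky factor of its conditional covariance. Call the result $(\zeta_j,N_{1j},\dots,N_{j-1,j})$, and set

$$
\xi_j=\sum_{i<j}N_{ij}q_i+\Pi_j\sum_{l\le j}(C^{-1})_{jl}\,g_l .
$$

Given the first $j-1$ observations, $(\zeta_j,\xi_j)$ is standard normal in $\mathbb R^{d+1}$. The construction involves no inputs beyond $x_1,\dots,x_j$, so the same conditional law holds under every sequential design.

Hence the entries of $\zeta=(\zeta_j)_{j\le m}$ and $\Xi=[\xi_1,\dots,\xi_m]$ are independent and standard normal. Regarding $N$ as a strictly upper triangular matrix, we have

$$
Q^\top\Xi=W+N. \tag{10}
$$

Let $z$ collect $\zeta$ and the $N_{ij}$ with $i<j$. Each successive block of $z$ is standard normal given the past, and so is $\zeta_\star=(y_\star-\mu^F)/\sqrt{V^F}$. Thus $(z,\zeta_\star)$ is standard normal.

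Return to fixed inputs. By (2), the gradient components orthogonal to $\operatorname{col}(Q)$ are independent of $(y_\star,y,Q^\top G)$. So $\Delta$ is a linear function of $(y,Q^\top G)$ whose coefficients depend only on $X$. The same is true of $(z,W)$. For fixed inputs, its $m+m^2$ free entries are independent and standard normal by (10), so the map $(y,Q^\top G)\mapsto(z,W)$ is invertible.

We may therefore expand $\Delta$ in $(z,W)$. The coefficient of $W_{ij}$ is

$$
\operatorname{Cov}(\Delta,W_{ij})=\operatorname{Cov}(y_\star-\mu^R,W_{ij})=A_{ij}.
$$

The squared coefficients sum to $\operatorname{Var}\Delta=V^R-V^F$. The expansion is an algebraic identity in the data at each set of inputs, so it holds under every design. ∎

### A.2 Proof of Theorem 1

The formula for the KL divergence between Gaussians gives

$$
D_{\rm KL}(p^F\|p^R)=\mathrm{KL}_{\rm fix}+\frac{\Delta^2-(V^R-V^F)}{2V^R},
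\qquad0\le\frac{V^R-V^F}{2V^R}\le\mathrm{KL}_{\rm fix}. \tag{11}
$$

The claim for $A=0$ follows from (5) and (11).

**Step 1: the universal upper bound.** By Cauchy–Schwarz and (10),

$$
\Delta^2\le(V^R-V^F)(\|W\|_F^2+\|z\|^2)\le(V^R-V^F)(\|\Xi\|_F^2+\|\zeta\|^2).
$$

The last factor has mean $m(d+1)$. Substitution into (11) gives the upper bound in (6).

**Step 2: the upper bound for a given geometry.** We use the standard duality for triangular matrices (compare Arveson, 1975). By Hahn–Banach, the functional $T\mapsto\langle A,T\rangle$ extends from lower triangular matrices to all matrices with the same norm. Hence some strictly upper triangular $B$ makes the nuclear norm of $A+B$ equal to $\|A\|_\triangle$. By (10),

$$
\Delta=\langle A+B,Q^\top\Xi\rangle-\langle B,N\rangle+c^\top z .
$$

The first term is at most $\|A\|_\triangle\|\Xi\|_{\rm op}$ in absolute value. Every design with geometry $X$ therefore has

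$$
(\mathbb E\Delta^2)^{1/2}\le\|A\|_\triangle(\sqrt d+\sqrt m+1)+\|B\|_F+\|c\|.
$$

With (11), this gives the upper bound in (7).

**Step 3: a design attaining the bound.** Let $T^\circ$ attain the maximum defining $\|A\|_\triangle$. Let $\bar\chi_j$ be the mean of a chi variable with $d-m-j+1$ degrees of freedom. That variable has variance at most one, so $\bar\chi_j\ge\sqrt{d-2m}$. Thus

$$
T=T^\circ\operatorname{diag}\bigl(\sqrt{d-2m}/\bar\chi_j\bigr)
$$

is a lower triangular contraction. Put $U=(I-TT^\top)^{1/2}$.

Let $e_1,\dots,e_m$ be the first $m$ coordinate vectors. After observation $i$, compute $\xi_i$. Let $o_i$ be its normalized component orthogonal to $e_1,\dots,e_m,\xi_1,\dots,\xi_{i-1}$, and set

$$
q_i=\sum_{j\le i}T_{ij}o_j+\sum_{l\le m}U_{il}e_l,\qquad x_{i+1}=x_1+\sum_{l\le i}X_{li}q_l .
$$

The $q_i$ are orthonormal because $TT^\top+U^2=I$. This is therefore a sequential design with geometry $X$.

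Let $O=[o_1,\dots,o_m]$, and let $\Xi_0$ consist of the first $m$ rows of $\Xi$. Then

$$
\langle A,W\rangle=\langle T^\top A,O^\top\Xi\rangle+\langle UA,\Xi_0\rangle. \tag{12}
$$

The matrix $O^\top\Xi$ is the triangular QR factor of the last $d-m$ rows of $\Xi$. By the Bartlett decomposition, its entries are independent, standard normal above the diagonal, and chi with means $\bar\chi_j$ on the diagonal. It is also independent of $\Xi_0$. Hence

$$
\mathbb E\Delta=\sum_j\bar\chi_j(T^\top A)_{jj}=\sqrt{d-2m}\,\|A\|_\triangle .
$$

By (11), the expected KL divergence is at least $(\mathbb E\Delta)^2/(2V^R)=\theta_d^2/2$. This completes (6) and (7).

**Step 4: coverage.** The coefficients in (12) satisfy $\|T^\top A\|_F^2+\|UA\|_F^2=\|A\|_F^2$. So $\langle A,W\rangle$ is sub-Gaussian about its mean with variance proxy $\|A\|_F^2$. By (5), the rest of $y_\star-\mu^R$ is centered normal with variance $V^R-\|A\|_F^2$. Cauchy–Schwarz, applied to the moment generating function, gives the sum a variance proxy of $2V^R$. The sum has mean $\theta_d\sqrt{V^R}$, so the Chernoff bound yields (8). ∎

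### A.3 Proof of Theorem 2 and Corollary 1

**Step 1: the perturbation.** Choose $k,n\ge2$ attaining $r_m$, and divide the first $kn$ indices into $k$ consecutive blocks of size $n$. Let the $m\times m$ matrix $F$ equal $I_n-\mathbf 1\mathbf 1^\top/n$ in block positions $(i+1,i)$ for $1\le i<k$, and zero elsewhere. Then

$$
F\mathbf 1=F^\top\mathbf 1=0,\qquad\|F\|_{\rm op}=1,\qquad\|F\|_F^2=r_m .
$$

Put $E=F+F^\top$. This matrix has zero diagonal and zero row sums.

Realize $X_\epsilon$ by fixed inputs in $\mathbb R^m$ that are smooth in $\epsilon$. Let $\bar x=m^{-1}\sum_{j\le m}x_j$, $p_j=x_j-\bar x$, $o=\bar x-x_\star$, and $t_j=\sum_lE_{jl}p_l$. Then $o\ne0$, $\sum_jp_j=\sum_jt_j=0$, and

$$
p_j^\top p_l=a(\mathbb 1\{j=l\}-1/m)+\epsilon E_{jl},\qquad p_j^\top o=0,\qquad p_j^\top t_l=aE_{jl}+\mathcal O(\epsilon).
$$

The squared distance from each input to the target is $a+b$. For $j\ne l$ we have $\|\delta_{lj}\|^2=2a-2\epsilon E_{jl}$.

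In this proof, $\kappa,\eta,\varphi,\psi$ without arguments denote values at $2a$, and $\kappa_\star,\eta_\star$ denote values at $a+b$. Put $s=\tau-\eta>0$, and let $\simeq$ denote equality up to $\mathcal O(\epsilon^2)$. For $j\ne l$,

$$
\kappa_{jl}\simeq\kappa+\epsilon\eta E_{jl},\qquad\eta_{jl}\simeq\eta+\epsilon\varphi E_{jl},\qquad\varphi_{jl}\simeq\varphi+\epsilon\psi E_{jl}.
$$

**Step 2: both predictors to first order.** Let $(\omega,\alpha,\beta)$ solve

$$
\begin{aligned}
(\tau_y+(m-1)\kappa)\,\omega-(m-1)a\eta\,\alpha&=\kappa_\star,\\
m\eta\,\omega-(s+ma\varphi)\,\alpha&=\eta_\star,\\
(s+m\eta)\,\beta&=-\eta_\star .
\end{aligned} \tag{13}
$$

Up to row scaling, these are the normal equations at $\epsilon=0$ for regressing $y_\star$ on $\sum y_l$, $\sum p_l^\top g_l$ and $\sum o^\top g_l$. The system is therefore nonsingular.

For a scalar $\gamma$, consider the trial predictor

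$$
\mu_\gamma=\omega\sum_ly_l+\sum_l\hat h_l^\top g_l,\qquad\hat h_l=\alpha p_l+\beta o+\epsilon\gamma t_l .
$$

For $l\ne j$ we have $\delta_{lj}^\top\hat h_l\simeq a\alpha-\epsilon(\alpha+a\gamma)E_{jl}$. Summing over $l\ne j$ gives

$$
\begin{aligned}
\textstyle\sum\eta_{jl}\delta_{lj}&\simeq-m\eta p_j+\epsilon\varphi t_j,\\
\textstyle\sum\eta_{jl}\hat h_l&\simeq-\eta\alpha p_j+(m-1)\eta\beta o+\epsilon(\varphi\alpha-\eta\gamma)t_j,\\
\textstyle\sum\varphi_{jl}\delta_{lj}\delta_{lj}^\top\hat h_l&\simeq-ma\varphi\alpha p_j+\epsilon\{a\psi\alpha-\varphi(\alpha+a\gamma)\}t_j .
\end{aligned}
$$

Substitute these sums into (3), which holds for any linear predictor. The terms in $p_j$ and $o$ cancel by (13), leaving

$$
\operatorname{Cov}(g_j,y_\star-\mu_\gamma)\simeq\epsilon(s+a\varphi)(\gamma^F-\gamma)\,t_j,\qquad
\gamma^F=\frac{(a\psi-2\varphi)\alpha-\varphi\omega}{s+a\varphi}. \tag{14}
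$$

Also $\operatorname{Cov}(y_j,y_\star-\mu_\gamma)\simeq0$. Its constant term vanishes by (13), and its first-order term is a multiple of $\sum_lE_{jl}=0$. The covariance of the data is uniformly positive definite for small $\epsilon$. So the coefficients of $\mu^F$ and $\mu_{\gamma^F}$ agree up to $\mathcal O(\epsilon^2)$.

For LITE, the zero row sums of $E$ give $w\simeq w_0\mathbf 1$, where $w_0=\kappa_\star/(\tau_y+(m-1)\kappa)>0$. Hence

$$
u_j=-\eta_\star(p_j+o),\qquad v_j\simeq w_0(-m\eta p_j+\epsilon\varphi t_j).
$$

These vectors are linearly independent at $\epsilon=0$, so the reduced covariance is also uniformly positive definite. The vector $\hat h_j$ lies within $\mathcal O(\epsilon^2)$ of $S_j$ when $\gamma$ equals

$$
\gamma^R=-\frac{(\alpha-\beta)\varphi}{m\eta}=\frac{(a\varphi^2/\eta-\varphi)\alpha-\varphi\omega}{s+m\eta},
$$

where the second form follows from (13). Both $u_j^\top t_j$ and $v_j^\top t_j$ are $\mathcal O(\epsilon)$. By (14), $\mu_{\gamma^R}$ thus solves the reduced normal equations up to $\mathcal O(\epsilon^2)$, and its coefficients agree with those of $\mu^R$ to that order.

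Put $\Gamma=\gamma^F-\gamma^R$. We have $V^R-V^F=\operatorname{Cov}(\Delta,y_\star-\mu^R)$ and $\sum_j\|t_j\|^2=2ar_m+\mathcal O(\epsilon)$. It follows that

$$
\rho_j\simeq\epsilon\Gamma(s+a\varphi)t_j,\qquad V^R-V^F=2ar_m(s+a\varphi)\Gamma^2\epsilon^2+\mathcal O(\epsilon^3). \tag{15}
$$

**Step 3: $\Gamma$ is nonzero almost everywhere.** The function $\Gamma$ is analytic in $(a,b)$ on a connected domain, so one nonzero value suffices. By (13), it has the form $\Gamma=c_1(a)\kappa_\star+c_2(a)\eta_\star$.

To compute $c_1$, set $\kappa_\star=1$ and $\eta_\star=0$ in (13). Then $\beta=0$, $\omega=(s+ma\varphi)\alpha/(m\eta)$, and $\alpha\ne0$. With this $\alpha$,

$$
c_1(a)=\frac{\alpha}{s+a\varphi}\left(a\psi-2\varphi-\frac{(m-1)a\varphi^2}{m\eta}\right).
$$

Some $a>0$ has $a\psi\le2\varphi$. Otherwise $r^2\varphi(r)$ would be decreasing, so that $\varphi(r)\ge\varphi(1)/r^2$ on $(0,1)$. This would contradict $\int_0^1\varphi(r)\,dr=2(\eta(0)-\eta(1))<\infty$. For such an $a$ we have $c_1(a)\ne0$. If $\Gamma(a,\cdot)$ vanishes identically, then $\eta(r)/\kappa(r)$ is constant on a half-line, and the kernel is SE.

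For the SE kernel, rescale inputs and outputs so that $\kappa(r)=e^{-r/2}$. Then $\kappa=\eta=\varphi=\psi=e^{-a}$ and $\kappa_\star=\eta_\star$, so

$$
e^a\Gamma=\frac{(a-2)\alpha-\omega}{s+ae^{-a}}-\frac{(a-1)\alpha-\omega}{s+me^{-a}} .
$$

As $a\to\infty$, (13) gives $\omega/\kappa_\star\to1/\tau_y$ and $\alpha/\kappa_\star\to-1/\tau$. Hence $e^a\Gamma/\kappa_\star\to\tau^{-2}\ne0$.

From now on, fix $(a,b)$ with $\Gamma\ne0$. The expansion of $\mathrm{KL}_{\rm fix}$ follows from (15).

**Step 4: a triangular contraction.** Evaluate $P=[p_1,\dots,p_m]$, $Q$ and $C$ at $\epsilon=0$, where $M=sI+\eta\mathbf 1\mathbf 1^\top$. By (4) and (15),

$$
A\simeq\epsilon\Gamma(s+a\varphi)A_0,\qquad A_0=\operatorname{tril}(Q^\top PEC^{-\top}).
$$

We test $A_0$ against $T=\sqrt{s/a}\;Q^\top PFC^{-\top}$.

First, $T$ is lower triangular. Since $M$ is exchangeable, the entries $(C^{-1})_{jl}$ with $l<j$ do not depend on $l$. The columns of $F$ in each complete block sum to zero. So column $j$ of $FC^{-\top}$ is either zero or has zero sum and is supported on the block after that of $j$. Its image under $P$ is orthogonal to all differences among $x_1,\dots,x_j$, and hence to $q_1,\dots,q_{j-1}$.

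Second, $T$ is a contraction. Indeed, $FM^{-1}=F/s$ gives $TT^\top=a^{-1}Q^\top PFF^\top P^\top Q$, and $\|P\|_{\rm op}^2=a$.

Finally, $P^\top PE=aE$ and $EM^{-1}=E/s$, so

$$
\|A_0\|_\triangle\ge\langle A_0,T\rangle=\sqrt{s/a}\,\operatorname{tr}(F^\top P^\top PEM^{-1})=r_m\sqrt{a/s}.
$$

Combining this with (15),

$$
\lim_{\epsilon\to0}\frac{\|A\|_\triangle^2}{V^R-V^F}\ge\frac{(s+a\varphi)^2r_m^2a/s}{2ar_m(s+a\varphi)}=\frac{r_m}2\Bigl(1+\frac{a\varphi}s\Bigr).
$$

Since $\mathrm{KL}_{\rm fix}\sim(V^R-V^F)/(2V^R)$, the lower bound in (6) proves (9). For small $\epsilon>0$ we have both $\mathcal D\ne0$ and $A\ne0$. Analyticity then gives $A\ne0$ for almost every geometry.

**Step 5: proof of Corollary 1.** The two bounds follow from (9) and (6). If $\sigma_g=0$ and $\varphi(0)<\infty$, then $s=\frac12\int_0^{2a}\varphi(r)\,dr$, so $a\varphi(2a)/s\to1$ as $a\to0$. Theorem 2 allows arbitrarily small $a$, which removes the factor $\frac12$. ∎

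### A.4 Proof of Theorem 3

After rescaling inputs and outputs, the Matérn kernel satisfies

$$
\kappa(t^2)=t^\nu K_\nu(t),\qquad\eta(t^2)=t^{\nu-1}K_{\nu-1}(t),\qquad\varphi(t^2)=t^{\nu-2}K_{\nu-2}(t).
$$

Each of these Bessel functions is asymptotic to $\sqrt{\pi/(2t)}\,e^{-t}$. In particular, $\kappa(t^2)/\eta(t^2)\sim t$. Write $\tilde{\mathcal O}(e^{-\theta L})$ for a term bounded by a fixed power of $L$ times $e^{-\theta L}$ as $L\to\infty$.

We first show that two quantities are nonzero along widely spaced walks. Analyticity will extend this to other geometries.

**Lemma 1.** *Suppose that $x_{j+1}-x_j=Lq_j+\tilde{\mathcal O}(e^{-L})$ for $j\le m$. For large $L$, LITE has*

$$
\mathcal D\ne0,\qquad\operatorname{tr}A\ne0,\qquad\Omega:=\sum_j(q_m^\top h_j)(q_m^\top\rho_j)\ne0 .
$$

*Proof.* In this proof, index the inputs and their associated quantities backward. The target has index $0$, and the former index $m+1-i$ becomes $i$. The vectors $q_j$ keep their indices. Covariances between inputs $i\ne l$ are then $\tilde{\mathcal O}(e^{-\sqrt{|i-l|}L})$.

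In orthonormal bases of the $S_i$, the reduced normal equations have diagonal blocks $\operatorname{diag}(\tau_y,\tau I)$ and right-hand sides $(\kappa_{i0},u_i)$. Expand the inverse in a Neumann series about the diagonal. The square root is subadditive, and $\sqrt l+\sqrt{|i-l|}\ge\sqrt i+\frac12$ for $l\notin\{0,i\}$. Therefore

$$
\omega_i-\kappa_{i0}/\tau_y,\quad w_i-\kappa_{i0}/\tau_y,\quad h_i-u_i/\tau\quad\text{are all}\quad\tilde{\mathcal O}\bigl(e^{-(\sqrt i+1/2)L}\bigr), \tag{16}
$$

where the claim for $w$ follows in the same way from the function values alone.

In particular $w_1w_2\ne0$. By affine independence, every $v_i$ is then nonzero and not parallel to $u_i$. So $\mathcal D\ne0$.

Let $\Theta_i$ project onto $S_i^\perp$. The normal equations give $\rho_i\perp S_i$, while $u_i,h_i\in S_i$. Thus (3) becomes

$$
\rho_i=-\Theta_i\sum_{l\ne i}f_{il},\qquad f_{il}=\tilde{\mathcal O}\bigl(e^{-(\sqrt l+\sqrt{|i-l|})L}\bigr).
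$$

The rate $\sqrt l+\sqrt{|i-l|}$ is below $5/2$ only for $(i,l)=(1,2),(2,1),(3,1),(3,2)$.

Suppose that $\{i,l\}=\{1,2\}$, and let $\mathcal P=\operatorname{span}\{\delta_{01},\delta_{12}\}$. This plane contains $u_i$ and $\delta_{li}$, and the angle between their lines is bounded away from zero. The vector $v_i$ equals $w_l\eta_{il}\delta_{li}$ up to a relative error $\tilde{\mathcal O}(e^{-(\sqrt3-1)L})$. Hence $\Theta_i$ has norm $\tilde{\mathcal O}(e^{-L/2})$ on $\mathcal P$. By (16), $f_{il}$ is $\tilde{\mathcal O}(e^{-2L})$ and lies within $\tilde{\mathcal O}(e^{-5L/2})$ of $\mathcal P$. We conclude that

$$
\rho_i=\tilde{\mathcal O}(e^{-5L/2})\qquad\text{for all }i\ne3. \tag{17}
$$

For $i=3$, use the coordinates $(q_m,q_{m-1},q_{m-2})$. The direction of $u_3$ tends to that of $(1,1,1)$. Since $w_2\eta_{32}/(w_1\eta_{31})\to\sqrt2$, the direction of $v_3$ tends to that of $(0,1,1+\sqrt2)$. Their common normal is $n=(\sqrt2,-1-\sqrt2,1)$.

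Consider the three kinds of terms in $f_{31}+f_{32}$.

- The terms containing $\omega_l$ sum to $v_3+\tilde{\mathcal O}(e^{-5L/2})$ by (16), and $\Theta_3v_3=0$.
- The terms containing $\varphi_{3l}$ are $\tilde{\mathcal O}(e^{-5L/2})$ by (16), because the cosine between $\delta_{l3}$ and $u_l$ is $\tilde{\mathcal O}(e^{-L})$.
- The remaining terms are $\eta_{31}h_1+\eta_{32}h_2=\Lambda\{(2,1,0)+o(1)\}$, where $\Lambda=L\,\eta(L^2)\,\eta(2L^2)/\tau$.

Since $n\cdot(2,1,0)=\sqrt2-1$, we obtain

$$
\rho_3=-\Lambda\left(\frac{\sqrt2-1}{\|n\|^2}\,n+o(1)\right). \tag{18}
$$

Here $\Lambda$ decays at exponential rate $1+\sqrt2<5/2$.

We have $C^{-1}=\tau^{-1/2}I+\tilde{\mathcal O}(e^{-L})$, and backward index $3$ is forward index $m-2$. By (4), (17) and (18),

$$
\operatorname{tr}A=\tau^{-1/2}q_{m-2}^\top\rho_3+o(\Lambda)\ne0 .
$$

In $\Omega$, the term $i=3$ decays at exactly the rate $1+\sqrt2+\sqrt3<4.2$, by (16) and (18). For the other terms, use $q_m^\top\rho_i=(\Theta_iq_m)^\top\rho_i$, together with $\Theta_1q_m=\tilde{\mathcal O}(e^{-L})$ and $\Theta_2q_m=\tilde{\mathcal O}(e^{-L/2})$. The rates are at least $9/2$ for $i=1$, at least $3+\sqrt2$ for $i=2$, and at least $9/2$ for $i\ge4$. All of these exceed $4.4$, so $\Omega\ne0$. ∎

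We return to forward indices.

**Step 1: the limit of gradient descent.** Under (a), $g_l$ is parallel to $x_{l+1}-x_l$. So $\Pi_jg_l=0$ for $l<j$, and $\Pi_jg_j=C_{jj}\Pi_j\xi_j$. The inputs are therefore affinely independent almost surely, and $W$ is diagonal with $W_{jj}=-\|\Pi_j\xi_j\|$. Since $W_{jj}^2\sim\chi^2_{d-j+1}$, we have $W/\sqrt d\to-I$ in probability.

We show by induction on $j$ that the geometry of $x_1,\dots,x_{j+1}$ and the scaled data $(y_l,q_i^\top g_l)_{i,l\le j}/\sqrt d$ converge in probability to nonrandom limits that are analytic in $\lambda$. The new data at step $j$ are as follows.

- We have $q_j^\top g_j=C_{jj}W_{jj}$, and $q_j^\top g_l=0$ for $l<j$.
- The vector $(y_j,q_1^\top g_j,\dots,q_{j-1}^\top g_j)$ equals its conditional mean plus $\mathcal O_P(1)$.

The conditional mean is linear in $(y_l,q_i^\top g_l)_{i,l<j}$. Its coefficients and $C_{jj}$ are analytic in the geometry of $x_1,\dots,x_j$. The descent update then gives the coordinates of $x_{j+1}$, and the last coordinate tends to $\lambda C_{jj}>0$. This completes the induction. Call the limiting geometry $X(\lambda)$.

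**Step 2: a nonzero limit under (a).** Let $L=\lambda\sqrt\tau\to\infty$ in the limiting recursion. Suppose that the steps among the first $j$ inputs satisfy the hypothesis of Lemma 1, and that the earlier scaled data are bounded. Covariances between distinct inputs are then $\tilde{\mathcal O}(e^{-L})$. So $C_{jj}=\sqrt\tau+\tilde{\mathcal O}(e^{-L})$, and the scaled conditional mean is $\tilde{\mathcal O}(e^{-L})$. The next step thus satisfies the hypothesis, and the new scaled data are bounded.

By induction, Lemma 1 applies to $X(\lambda)$ for large $\lambda$. Analyticity gives $\mathcal D\ne0$ and $\operatorname{tr}A\ne0$ at $X(\lambda)$ for all $\lambda$ outside a discrete set. For such $\lambda$, the functions $A$, $c$, $V^R$ and $V^F$ are continuous at $X(\lambda)$. Then (5) gives $\Delta/\sqrt d\to-\operatorname{tr}A\ne0$ in probability.

**Step 3: a nonzero limit under (b).** By Lemma 1 and analyticity, $\Omega\ne0$ for almost every $X$. Fix such an $X$. The vector $\bar h=(q_m^\top h_j)_{j\le m}$ is then nonzero and depends only on $X$.

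The admissible targets correspond to the unit vectors $q_m$ in the range of the nonrandom projector $\Pi_m$. The mean $\mu^R$ depends on $q_m$ only through the term

$$
q_m^\top G\bar h=q_m^\top\Xi C^\top\bar h .
$$

It is minimized at $q_m=-\Pi_m\Xi C^\top\bar h/\|\Pi_m\Xi C^\top\bar h\|$. Since $\Xi^\top\Pi_m\Xi/d\to I$, the last row of $W/\sqrt d$ tends to $-\bar h^\top C/\|C^\top\bar h\|$. The other free entries of $W$ are standard normal. By (4) and (5),

$$
\Delta/\sqrt d\to-\Omega/\|C^\top\bar h\|\ne0
$$

in probability.

**Step 4: conclusion.** In both cases $V^R$ and $V^F$ have positive limits, and $\Delta/\sqrt d$ has a nonzero limit. The claims about KL divergence follow from (11). By (5), $(y_\star-\mu^R)/\sqrt d$ has the same nonzero limit, so coverage tends to zero. ∎

### A.5 Proof of Proposition 2

Proposition 1 gives

$$
V^C=V^F+\|c\|^2,\qquad\mu^F-\mu^C=c^\top z,\qquad y_\star-\mu^C=c^\top z+\sqrt{V^F}\zeta_\star .
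$$

In particular, $V^F\le V^C\le V^R$. As in (11),

$$
D_{\rm KL}(p^F\|p^C)=\mathrm{KL}^C_{\rm fix}+\frac{(c^\top z)^2-\|c\|^2}{2V^C},\qquad\frac{\|c\|^2}{2V^C}\le\mathrm{KL}^C_{\rm fix}.
$$

Part (a) follows from $(c^\top z)^2\le\|c\|^2\|z\|^2$. In (b), $c$ and $V^F$ are nonrandom and $(z,\zeta_\star)$ is standard normal, which gives both claims. In (c), $c$ and $V^F$ converge in probability to constants by Steps 1 and 2 of Appendix A.4, and Slutsky's lemma applies. ∎
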